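# On the Complexity of Finding Stationary Points of Infinitely Smooth Functions in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one-dimensional non-convex functions with finitely many Lipschitz derivatives, randomized derivative-only algorithms need $\Theta(\varepsilon^{-1})$ queries to find an $\varepsilon$-stationary point, whatever the order of smoothness. We ask what happens when all derivatives are controlled. For every log-convex sequence of Lipschitz constants, finite or infinite, and every oracle order, we determine the small-$\varepsilon$ complexity up to absolute constants. We do so for deterministic and randomized algorithms, with and without function values.

For a fixed oracle order, the $\varepsilon^{-1}$ barrier falls exactly when the class is quasi-analytic. For analytic functions and gradient queries, the optimal rates are $\varepsilon^{-1}\log(1/\varepsilon)$ without randomness and $\varepsilon^{-1}/\log\log(1/\varepsilon)$ with it. In every class, randomness saves a factor $\Omega(\log(1/\varepsilon))$ in gradient queries. Our lower bounds hold for exact oracles, even in classes where no function can be modified locally.

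## 1 Introduction

The cost of finding a point with $\|\nabla f\|<\varepsilon$ has been studied in high dimension [CDHS20, Zho26] and in fixed dimension [Vav93, BM20, HZ23, ZSS26]. The most complete answers are in dimension one. Chewi, Bubeck and Salim [CBS23] settled the case of Lipschitz gradients, and Zhou and Suzuki [ZS26] settled every finite order $p$ of Hölder smoothness. When $f^{(p)}$ is Lipschitz, derivative-only algorithms need $\Theta_p(\varepsilon^{-(p+1)/p})$ queries if deterministic and $\Theta_p(\varepsilon^{-1})$ if randomized. With function values, the complexity is $\Theta_p(\log(1/\varepsilon))$. Querying higher derivatives changes none of these rates.

It is tempting to let $p\to\infty$ and conclude that both derivative-only rates become $\varepsilon^{-1}$. The known results do not justify this, since their constants depend on $p$.

The known lower-bound methods also break down. Their hard instances are affine on intervals, and an analytic function with this property is affine everywhere. In fact, no finite family of analytic instances is hard, because one exact query at a generic point tells their derivatives apart. We therefore ask:

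> *Do the $\varepsilon^{-1}$ barrier and the advantage of randomness survive when derivatives of all orders are bounded?*

**Our results.** Let $1\le p\le\infty$. Suppose that $f(0)-\inf f\le\Delta$ and that $f^{(r)}$ is $L_r$-Lipschitz for every integer $1\le r\le p$, where $(L_r)$ is log-convex. Set $\lambda_1:=\infty$, $\lambda_k:=L_{k-1}/L_k$ for $2\le k\le p$, and $\lambda_k:=0$ for $k>p$. All complexities are governed by the truncated Denjoy–Carleman sum
$$D_k(\ell):=\sum_{i=1}^k\min\{\ell,\lambda_i\}.$$
Define
$$b:=\sup_r\Big(\frac{\Delta}{L_r}\Big)^{\frac1{r+1}},\qquad h:=\sup_r\Big(\frac{\varepsilon}{L_r}\Big)^{\frac1r},\qquad n:=\Big\lceil\log_2\frac{\Delta}{\varepsilon b}\Big\rceil,\qquad \kappa:=\frac{L_1b^2}{\Delta}.$$
The oracle $\mathcal O^{1:q}$ returns $f',\dots,f^{(q)}$, and $\mathcal O^{0:q}$ also returns $f$.

**Theorem 1.1 (Complete characterization).** *There is an absolute constant $c_0>0$ such that, whenever $0<\varepsilon b/\Delta\le c_0\kappa^{-60}$ and $q$ is an integer with $1\le q\le p$,*
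$$\mathcal C_{\rm det}(\mathcal O^{1:q})=\Theta\Big(1+\frac{\Delta}{\varepsilon D_q(h)}\Big),\qquad \mathcal C_{\rm rand}(\mathcal O^{1:q})=\Theta\Big(1+\frac{\Delta}{\varepsilon D_{n+q}(b)}\Big),$$
$$\mathcal C_{\rm det}(\mathcal O^{0:q}),\ \mathcal C_{\rm rand}(\mathcal O^{0:q})=\Theta\Big(\log\Big(2+\frac{\Delta}{\varepsilon D_{n+q}(b)}\Big)\Big).$$
*All implied constants are absolute. In particular, $p$ and $q$ may grow with $1/\varepsilon$.*

The first terms of the two sums are $h$ and $b$. Keeping only these gives the bounds of [ZS26] for Lipschitz derivatives. Table 1 shows the effect of the remaining terms when $L_r=(r!)^s$ and $\Delta=1$. In that case $b=\kappa=1$, $h=\Theta_s(n^{-s})$, and $\lambda_k=k^{-s}$ for $k\ge2$.

**Table 1.** Optimal complexities for $q\le n=\lceil\log_2(1/\varepsilon)\rceil$, up to constants depending on $p$ or $s$.

| Smoothness | Deterministic, $\mathcal O^{1:q}$ | Randomized, $\mathcal O^{1:q}$ | $\mathcal O^{0:q}$ |
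|---|---|---|---|
| Fixed finite $p$ [CBS23, ZS26] | $\varepsilon^{-(p+1)/p}$ | $\varepsilon^{-1}$ | $n$ |
| Gevrey, $s>1$ | $\varepsilon^{-1}n^s/q$ | $\varepsilon^{-1}$ | $n$ |
| Analytic, $s=1$ | $\varepsilon^{-1}n/q$ | $\varepsilon^{-1}/\log n$ | $n$ |
| Entire, $0<s<1$ | $\varepsilon^{-1}n^s/q$ | $\varepsilon^{-1}/n^{1-s}$ | $n$ |
| Band-limited, $s=0$ | $\varepsilon^{-1}/q$ | $\varepsilon^{-1}/n$ | $n$ |

We draw four conclusions.

1. **Quasi-analyticity is the exact threshold.** Fix the class and $q$. Then $\mathcal C_{\rm rand}(\mathcal O^{1:q})=o(\varepsilon^{-1})$ if and only if $\sum_{k\ge2}\lambda_k=\infty$. This is the Denjoy–Carleman condition for functions in the class to be determined by their Taylor series at one point [Hör83, Section 1.3].

2. **Randomness never stops helping gradient-only algorithms.** In every class, the ratio of deterministic to randomized derivative-only complexity is $\Omega(n/q)$ for $q\le n$ (Lemma 2.1(4)). The last two rows of Table 1 attain this bound.

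3. **Higher-order derivatives help, but their benefit does not combine with that of randomness.** In the infinitely smooth rows of Table 1, they save deterministic algorithms a factor $q$ and randomized algorithms nothing. In general, Lemma 2.1(4) gives
$$\mathcal C_{\rm rand}(\mathcal O^{1:q})=\Theta\big(\min\{\mathcal C_{\rm rand}(\mathcal O^{1:1}),\ \mathcal C_{\rm det}(\mathcal O^{1:q})\}\big).$$

4. **The dependence on a finite order $p$ is determined.** For example, if $L_1=\dots=L_p=\Delta=1$, the randomized gradient-only complexity is $\Theta(\varepsilon^{-1}/\min\{p,n\})$.

**Relation to earlier techniques.** The periodic hidden step, the constant-slope resisting oracle, and sampling followed by bisection come from [CBS23, ZS26]. Lemma 5.2 is a variant of Bang's theorem on zeros [Ban53], proved by his method as presented by Nazarov, Sodin and Volberg [NSV04]. Lemma 5.3 is related to their Remez inequality and uses the same well-spaced interpolation nodes.

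The lower bounds use four standard tools: convolutions of boxes [Hör83], Christoffel functions [Nev86], amplification polynomials [BNRW07], and Gaussian priors for exact linear information [Hei92]. The main new step is Lemma 3.2. It shows that, for most positions of a bump, an exponentially small trigonometric polynomial reproduces everything the queries see of that bump. The lemma holds however the queries cluster.

## 2 Preliminaries

**Function classes and stationarity.** We write $\mathcal F(\mathbf L,\Delta)$, or just $\mathcal F$, for the class above, and put $L_r=\infty$ for $r>p$. Log-convexity means that $(\lambda_k)$ is nonincreasing, and it makes $b$ and $h$ finite. We call $x$ an $\varepsilon$-stationary point when $|f'(x)|<\varepsilon$.

Log-convexity is a mild restriction. Take any sequence with $L_1<\infty$ and $b<\infty$, and let $\bar{\mathbf L}$ be its largest log-convex minorant. Kolmogorov's inequality $\|u^{(k)}\|_\infty\le\frac\pi2\|u\|_\infty^{1-k/j}\|u^{(j)}\|_\infty^{k/j}$ on $\mathbb R$ [Kol49] gives
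$$\mathcal F(\bar{\mathbf L},\Delta)\subseteq\mathcal F(\mathbf L,\Delta)\subseteq\mathcal F(2\bar{\mathbf L},\Delta).$$

**Algorithms and query complexity.** We use the model of [ZS26]. Oracles are exact. Algorithms are adaptive and measurable, know all parameters, and pay only for queries. The complexity $\mathcal C_*(\mathcal O)$ is the least worst-case query budget that guarantees an $\varepsilon$-stationary output on every $f\in\mathcal F$. A randomized algorithm must succeed with probability at least $1/2$. On replies that come from no member of $\mathcal F$, we let the algorithm stop within its budget and output an arbitrary point.

**Normalization.** Replacing $f$ by $f(bx)/\Delta$ turns $L_r$ into $L_rb^{r+1}/\Delta$ and $\varepsilon$ into $\varepsilon b/\Delta$. It preserves the complexities and the expressions in Theorem 1.1. From now on we assume
$$\Delta=b=1,\qquad L_r\ge1,\qquad L_1=\kappa,\qquad \varepsilon\le c_0\kappa^{-60},\qquad n=\lceil\log_2(1/\varepsilon)\rceil,$$
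with $c_0$ sufficiently small. In particular $h\le1$.

Every complexity is at least $1$. Indeed, the three functions $(x-a)^2/2$ with $a\in\{-1,0,1\}$ lie in $\mathcal F$ and have disjoint $\varepsilon$-stationary sets.

For $\ell>0$, write
$$\ell_i:=\min\{\ell,\lambda_i\},\qquad \Pi_k:=\ell_1\cdots\ell_k,\qquad \Phi_k(\ell):=\min_{1\le r\le k}L_r\ell^r.$$
The next lemma is proved in Appendix A.

**Lemma 2.1 (Length scales).**

1. *$D_k(\ell)/k$ is nonincreasing in $k$, and $D_k(\ell)/\ell$ is nonincreasing in $\ell$. Also $\ell\le D_k(\ell)\le k\ell$.*
2. *For $k\le p$, we have $L_k\Pi_k=\Phi_k(\ell)$ and $L_k\ge(k/D_k(1))^k$.*
3. *Some $r\le n$ satisfies $\lambda_r\ge h/2$ and $L_r(h/16)^r\le\varepsilon/8$. Moreover, $\Phi_{\lfloor n/50\rfloor}(1/4)\le1$.*
4. *We have $h\le D_n(1)/n$ and*
$$\max\{D_n(1),D_q(h)\}\le D_{n+q}(1)\le D_n(1)+4D_q(h).$$

## 3 Lower Bound for Randomized Derivative-Only Algorithms

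**Theorem 3.1 (Randomized derivative-only lower bound).**
$$\mathcal C_{\rm rand}(\mathcal O^{1:q})=\Omega\Big(1+\frac1{\varepsilon D_{n+q}(1)}\Big).$$

### 3.1 Hard Family

We hide one bump of $f'$ in one of $m$ cells. The bump is entire, so its tails reach every query. We cover the tails with a random perturbation that is too small to create stationary points.

Fix $\ell>0$, an integer $K\ge12$, and a period $P>0$. Put
$$D:=D_K(\ell),\qquad m:=\lfloor P/(40D)\rfloor,\qquad C_0:=2^{35}.$$
We assume $m\ge1$, since otherwise our lower bounds reduce to $\mathcal C\ge1$. Let $\omega:=P/m$, and divide $\mathbb T:=\mathbb R/P\mathbb Z$ into the *cells* $I_j:=[(j-1)\omega,j\omega)$ for $j\in[m]$.

Let $\mathcal T$ be the space of real $P$-periodic trigonometric polynomials of degree at most $6Km$, with norm $\|v\|_2^2:=\frac1P\int_{\mathbb T}v^2$. Convolutions and $L^1$ norms use Lebesgue measure on $\mathbb T$.

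**Lemma 3.2 (Erasing a bump).** *There are a kernel $\varphi\in\mathcal T$ with $\varphi\ge0$ and $\int_{\mathbb T}\varphi=1$, and a rule that assigns to each finite $X\subset\mathbb T$ a set of cells "exposed by $X$", with the following properties.*

1. ***Regularity.*** *For $1\le r\le p$ and $v\in\mathcal T$, we have $\Pi_r\|\varphi^{(r)}\|_1\le1$ and $\Pi_r\|v^{(r)}\|_\infty\le2^K\|v\|_\infty$.*
2. ***Few exposed cells.*** *At most $C_0|X|$ cells are exposed, and they stay exposed when $X$ grows.*
3. ***Erasure.*** *Suppose $C_0|X|\le m/2$, and let $w:\mathbb T\to[-1,1]$ be measurable and zero on the exposed cells. Then some $u\in\mathcal T$ has mean zero, satisfies $\|u\|_\infty\le2^{-8K}$, and obeys $u^{(i)}=(w*\varphi)^{(i)}$ on $X$ for $0\le i\le K$.*

The proof is in Appendix B.1. For the hard family, take
$$\ell:=1,\qquad K:=n+q,\qquad P:=\frac1{8\varepsilon}.$$
Let $w_j$ be the indicator of the first unit interval of $I_j$. Let $s_j$ be the $P$-periodic function with $s_j(0)=0$ and $s_j'=-4\varepsilon+w_j/2$. Define
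$$f_j:=s_j*\varphi\quad(j\in[m]),\qquad f_0(x):=-4\varepsilon x.$$

Let $\xi\in\mathcal T$ have independent $N(0,\sigma^2)$ coordinates in an orthonormal basis, with $\sigma:=2^{-5K}$. The hard instance is $f_{\mathsf j}+\xi$, where $\mathsf j$ is uniform on $[m]$ and independent of $\xi$. The function $f_0$ serves only for comparison. Call $\xi$ *typical* if $\|\xi\|_2\le R:=10\cdot2^{-4K}$.

### 3.2 Properties and Proof

Consider an algorithm with budget $N$, and fix its seed. All replies under consideration are $P$-periodic. We let the algorithm query its output, skip repeated points, and add dummy queries. It then queries exactly $N+1$ distinct points of $\mathbb T$, one of which is its output modulo $P$.

A *transcript* $Y$ is an initial segment of the sequence of replies. It determines the corresponding query points. Write $\mathcal L_Y(f)$ for its density when the input is $f+\xi$, and put
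$$\rho_Y(f):=\min\{\|v\|_2:\ v\in\mathcal T,\ f+v\text{ produces }Y\}.$$
Appendix B.2 shows that these quantities exist under the hypothesis of the following lemma, and proves the lemma.

**Lemma 3.3 (Properties of the hard family).** *Let $Y$ be a transcript whose query set $X$ satisfies $C_0|X|\le m/2$, and let $j\in[m]$.*

1. ***Regularity and initial gap.*** *With probability at least $0.99$, $\xi$ is typical. In that case $f_j+\xi\in\mathcal F$.*
2. ***Localization.*** *If $\xi$ is typical and $I_j$ is not exposed, then no point of $X$ is $\varepsilon$-stationary for $f_j+\xi$.*
3. ***Indistinguishability.*** *Suppose $\rho_Y(f_i)\le R$. Then $0.99\le\mathcal L_Y(f_j)/\mathcal L_Y(f_i)\le1.01$ in each of these cases:*
   - *(a) the oracle is $\mathcal O^{1:q}$, $i=0$, and $I_j$ is not exposed;*
   - *(b) the oracle is $\mathcal O^{0:q}$, $i\in[m]$, and no cell with index between $i$ and $j$, inclusive, is exposed.*

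*Proof of Theorem 3.1.* Suppose a correct algorithm has $C_0(N+1)\le m/10$, and fix its seed. Let $\mathbb P_j$ be the law of the full transcript on $f_j+\xi$. Let $E_j$ be the set of full transcripts with $\rho_Y(f_0)\le R$ that leave $I_j$ unexposed.

On the input $f_0+\xi$ we have $\rho_Y(f_0)\le\|\xi\|_2$. Every transcript exposes at most $m/10$ cells, so $\frac1m\sum_j\mathbb P_0(E_j)\ge0.89$. Property 3(a) then gives
$$\frac1m\sum_{j=1}^m\mathbb P_j(E_j)\ge0.88.$$

Now average over the seed. By Properties 1 and 2, with probability at least $0.87$ the instance lies in $\mathcal F$ and the algorithm fails. Correctness bounds this probability by $1/2$, a contradiction. Hence $N+1>m/(10C_0)$. Together with $N\ge1$, this proves the theorem. ∎

## 4 Lower Bound for Deterministic Derivative-Only Algorithms

**Theorem 4.1 (Deterministic derivative-only lower bound).**
$$\mathcal C_{\rm det}(\mathcal O^{1:q})=\Omega\Big(1+\frac1{\varepsilon D_q(h)}\Big).$$

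Here the adversary knows the queries. It can place a low bump on every unexposed cell and subtract the tails exactly.

*Proof.* Apply Lemma 3.2 with $\ell:=8h$, $K:=q+12$ and $P:=1/(3\varepsilon)$. Lemma 2.1(1) gives $D\le104D_q(h)$.

Suppose a correct algorithm has budget $N$ with $C_0(N+1)\le m/2$. Reply $(-2\varepsilon,0,\dots,0)$ to every query, and let $X\subset\mathbb T$ consist of the queries and the output. Let $w$ be the indicator of the unexposed cells. Its mean $\bar w$ is at least $1/2$. With $u$ from Lemma 3.2(3), set
$$g:=-2\varepsilon+\frac{2\varepsilon}{\bar w}(w*\varphi-u),\qquad f(x):=\int_0^xg.$$

The function $g$ has mean zero and satisfies $g\ge-3\varepsilon$. Thus $f$ is periodic and $f(0)-\inf f\le3\varepsilon P=1$. The definition of $h$ gives $L_r\Pi_r=\Phi_r(8h)\ge8\varepsilon$, so
$$\|g^{(r)}\|_\infty\le\frac{4\varepsilon(1+2^{-7K})}{\Pi_r}\le L_r\qquad(1\le r\le p).$$
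Hence $f\in\mathcal F$. It reproduces every reply, and $f'=-2\varepsilon$ at the output. This contradicts correctness, so $N+1>m/(2C_0)$. Together with $N\ge1$, this proves the theorem. ∎

## 5 Upper Bounds for Derivative-Only Algorithms

**Theorem 5.1 (Derivative-only upper bounds).**
$$\mathcal C_{\rm det}(\mathcal O^{1:q})=O\Big(1+\frac1{\varepsilon D_q(h)}\Big),\qquad \mathcal C_{\rm rand}(\mathcal O^{1:1})=O\Big(\frac1{\varepsilon D_n(1)}\Big).$$

By Lemma 2.1(4), the cheaper of these two algorithms matches Theorem 3.1 for every $q$. The analysis uses two lemmas, both proved in Appendix C.

**Lemma 5.2 (Many zeros force smallness).** *Let $J$ be a compact interval with $|J|\le D_Z(\ell)/16$. Suppose that $v^{(k-1)}$ is $L_k$-Lipschitz on $J$ for $1\le k\le\min\{Z,p\}$, and that $v$ has at least $Z$ zeros in $J$, counted with multiplicity. Then*
$$\|v\|_{\infty,J}\le\min\Big\{1,\frac{2\ell}{D_Z(\ell)}\Big\}\,\Phi_Z(\ell).$$

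Put $W:=D_{\lfloor n/50\rfloor}(1/4)$. Lemma 2.1(1) gives $1/4\le W\le n$ and $W\ge D_n(1)/400$.

**Lemma 5.3 (A peak has a wide tail).** *Let $f\in\mathcal F$, and let $J$ be a compact interval of length $W/16$. If $\|f'\|_{\infty,J}>2/W$, then $|f'|>\sqrt\varepsilon$ on more than half of $J$.*

**Algorithm.** A sample need not land where $f'>-\varepsilon$. It is enough to land in the tail of a peak and then search nearby. In a quasi-analytic class, the guaranteed width of this tail grows without bound as $\varepsilon\to0$.

> **Algorithm 1: TailSearch**
>
> 1. Query $f'(0)$, and return $0$ if it is $\varepsilon$-stationary. Otherwise reflect if necessary, so that $f'(0)\le-\varepsilon$. Set $T:=5/\varepsilon$.
> 2. Repeat $\lceil64T/W\rceil$ times:
>    - Query $f'$ at an independent uniform point $x\in[0,T]$.
>    - If $|f'(x)|>\sqrt\varepsilon$ and fewer than $\varepsilon^{-3/4}$ scans have been made, *scan*: query $f'$ on a grid of mesh at most $1/(\kappa W)$ covering $[x-W,x+W]\cap[0,T]$.
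> 3. If some queried point $z$ has $f'(z)>-\varepsilon$, return it if it is $\varepsilon$-stationary. If it is not, bisect $[0,z]$ on the sign of $f'$ until an $\varepsilon$-stationary point is found.
> 4. If there is no such $z$, return $0$.

*Proof of Theorem 5.1.*

**Deterministic algorithm.** Take $r$ from Lemma 2.1(3), and set $\ell:=h/16$ and $Z:=\max\{q,r\}$. Cover $[-2/\varepsilon,2/\varepsilon]$ by at most $1+64/(\varepsilon D_Z(\ell))$ intervals of length $D_Z(\ell)/16$. Query $\lceil Z/q\rceil$ distinct points in each, and choose any $\tilde f\in\mathcal F$ consistent with the replies. Lemma 5.2, applied to $(f'-\tilde f')/2$, gives $|f'-\tilde f'|\le\varepsilon/4$ on every interval.

By the gap bound, $\tilde f(x)+\varepsilon|x|/2$ is no larger at $0$ than at $\pm2/\varepsilon$. It therefore has an interior minimizer $z$ on $[-2/\varepsilon,2/\varepsilon]$, and $|\tilde f'(z)|\le\varepsilon/2$. Output $z$. Then $|f'(z)|\le3\varepsilon/4$.

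If $q\ge r$, the number of queries is at most $1+64/(\varepsilon D_q(\ell))$. If $q<r$, then $D_Z(\ell)=r\ell$ and $D_q(\ell)=q\ell$. Since $r\le n\le1/(\varepsilon\ell)$, the number is then at most
$$\frac{2r}q\Big(1+\frac{64}{\varepsilon r\ell}\Big)\le\frac{130}{\varepsilon D_q(\ell)}.$$
In both cases the claim follows from $D_q(\ell)\ge D_q(h)/16$.

**Cost of Algorithm 1.** Sampling costs $O(1/(\varepsilon W))$. The scans cost $O(\kappa n^2\varepsilon^{-3/4})$ in total, and bisection costs $O(\log(\kappa/\varepsilon))$. Since $\kappa\le\varepsilon^{-1/60}$ and $W\le n$, both are $O(1/(\varepsilon W))$.

**Success probability.** Let $g:=f'$ and $G:=\{x\in[0,T]:g(x)>-\varepsilon\}$. The algorithm succeeds whenever it queries a point of $G$. If $|G|\ge W$, all samples miss $G$ with probability at most $e^{-64}$. Assume therefore that $|G|<W$.

The gap bound gives $\int_G(g+\varepsilon)\ge\int_0^T(g+\varepsilon)\ge4$. Hence some $y\in G$ has $g(y)\ge4/W-\varepsilon\ge3/W$. Choose an interval $J\subset[0,T]$ of length $W/16$ containing $y$. By Lemma 5.3, with probability at least $1-e^{-2}$ some sample $x\in J$ has $|g(x)|>\sqrt\varepsilon$. A scan around this $x$ queries a point within $1/(\kappa W)$ of $y$, and $g>0$ there.

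It remains to show that the limit on scans is rarely exceeded. Since $0\notin G$ and $|G|<W$, every point of $G$ is within distance $W$ of $[0,T]\setminus G$. Thus $g\le\kappa W$ on $[0,T]$, and
$$\int_0^T|g|=2\int_0^Tg_+-\int_0^Tg\le2\kappa W^2+1.$$
The expected number of samples with $|g|>\sqrt\varepsilon$ is therefore $O(\kappa n\varepsilon^{-1/2})$. By Markov's inequality, this number exceeds $\varepsilon^{-3/4}$ with probability at most $0.1$. The success probability is at least $1-e^{-2}-0.1>1/2$. ∎

## 6 Lower Bound for Randomized Algorithms with Full Information

**Theorem 6.1 (Randomized lower bound with function values).**
$$\mathcal C_{\rm rand}(\mathcal O^{0:q})=\Omega\Big(\log\Big(2+\frac1{\varepsilon D_{n+q}(1)}\Big)\Big).$$

We reuse the family of Section 3. A query now has a continuum of possible replies, so the leaf counting of [ZS26] does not apply. We track the posterior distribution of $\mathsf j$ instead.

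*Proof.* We show that a correct algorithm has $N+1=\Omega(\log m)$. We may assume $C_0(N+1)\le m/2$. Fix the seed, and let $X_t$ be the set of the first $t$ queries.

Partition $[m]$ into blocks as follows. Each index exposed by $X_t$ is a singleton, and the other indices form maximal runs of consecutive integers. These partitions refine as $t$ grows. Let $S_t$ be the block containing $\mathsf j$, so that $S_0=[m]$. Let $k_t$ be the number of cells first exposed at step $t$.

Condition on $S_{t-1}$ and on the transcript $Y$ of the first $t-1$ replies. These determine $X_t$ and $k_t$. The posterior of $\mathsf j$ is proportional to $\mathcal L_Y(f_j)$ on $S_{t-1}$.

Let $G_t$ be the event that $\rho_Y(f_i)\le R$ for some $i\in S_{t-1}$. On $G_t$, Lemma 3.3(3b) bounds each posterior probability by $2/|S_{t-1}|$. Step $t$ splits $S_{t-1}$ into at most $2k_t+1$ blocks $B$. Hence, on $G_t$,
$$\mathbb E\Big[\ln\frac{|S_{t-1}|}{|S_t|}\,\Big|\,Y,S_{t-1}\Big]\le2\sum_B\frac{|B|}{|S_{t-1}|}\ln\frac{|S_{t-1}|}{|B|}\le2\ln(2k_t+1)\le4k_t.$$

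If $\xi$ is typical, every $G_t$ occurs. The logarithms are nonnegative, so summing over $t$ gives
$$\mathbb E\Big[\mathbf 1_{\{\xi\text{ typical}\}}\ln\frac m{|S_{N+1}|}\Big]\le4C_0(N+1).$$

Average over the seed. With probability at least $0.99/2$, the perturbation is typical and the algorithm succeeds. In that event $I_{\mathsf j}$ is exposed by Lemma 3.3(2), so $|S_{N+1}|=1$. Thus $0.495\ln m\le4C_0(N+1)$. Together with $N\ge1$, this proves the theorem. ∎

## 7 Upper Bound for Deterministic Algorithms with Function Values

**Theorem 7.1 (Deterministic upper bound with function values).**
$$\mathcal C_{\rm det}(\mathcal O^{0:q})=O\Big(\log\Big(2+\frac1{\varepsilon D_{n+q}(1)}\Big)\Big).$$

*Proof.* Let $F(x):=f(x)+\varepsilon|x|/2$. We maintain a center $c$ and a radius $t$ with $F(c)\le F(c\pm t)$, starting from $c=0$ and $t=2/\varepsilon$. Each step moves $c$ to the best of $c$ and $c\pm t/2$, and halves $t$. This preserves the invariant. The interval $[c-t,c+t]$ therefore always contains an interior minimizer of $F$, at which $|f'|\le\varepsilon/2$.

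If $D_{n+q}(1)\le2n$, the claimed bound is $\Theta(n)$. We stop when $t\le\varepsilon/(4\kappa)$ and output $c$, after $O(n)$ queries.

Otherwise $q>n$, and Lemma 2.1(4) gives $D_q(h)\ge D_{n+q}(1)/8$. We stop when $2t\le D_q(h/16)/16$, which takes the claimed number of queries. Query $c$, and choose any $\tilde f\in\mathcal F$ consistent with all replies. The invariant also holds for $\tilde f$, so some $z\in[c-t,c+t]$ has $|\tilde f'(z)|\le\varepsilon/2$. The function $(f'-\tilde f')/2$ has a $q$-fold zero at $c$. Lemmas 5.2 and 2.1(3) give $|f'(z)|\le3\varepsilon/4$, and we output $z$. ∎

Theorems 3.1, 4.1, 5.1, 6.1 and 7.1 together prove Theorem 1.1.

## 8 Conclusion

One truncated sum determines how smoothness, oracle order and randomness interact in dimension one. Its divergence marks exactly the classes in which randomized gradient queries beat $\varepsilon^{-1}$.

Two extensions remain open. First, our absolute constants are proved for Lipschitz conditions that include a Lipschitz gradient, and we have not treated general Hölder exponents. Second, the lower bounds hold in every dimension through $x\mapsto f(x_1)$, but we do not know whether quasi-analyticity is also a threshold in the plane.

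## Appendix A. Proof of Lemma 2.1

**Part 1.** The terms $\ell_i$ are nonincreasing in $i$, the first equals $\ell$, and each $\ell_i/\ell$ is nonincreasing in $\ell$.

**Part 2.** Let $r$ be the largest index at most $k$ with $\lambda_r\ge\ell$. Consecutive terms of the sequence $L_i\ell^i$ have ratio $\ell/\lambda_i$, so
$$\Phi_k(\ell)=L_r\ell^r=L_k\lambda_{r+1}\cdots\lambda_k\ell^r=L_k\Pi_k.$$
For $\ell=1$ this is at least $1$, and the AM–GM inequality gives $\Pi_k\le(D_k(1)/k)^k$.

**Part 3.** Given $Z$ and $\ell$, let $r$ be the largest index at most $Z$ with $\lambda_r\ge\ell$. If $r<Z$, then $L_r\ell^r=\inf_iL_i\ell^i$. If $r=Z$, then $L_r\ell^r\le\kappa\ell$. Thus, for $0<\theta\le1$,
$$L_r(\theta\ell)^r\le\max\{\theta\inf_iL_i\ell^i,\ \theta^Z\kappa\ell\}.$$

For the first claim, take $(Z,\ell,\theta)=(n,h/2,1/8)$. The definition of $h$ gives $\inf_iL_i(h/2)^i\le\varepsilon$, and $8^{-n}\kappa\le\varepsilon/8$.

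For the second, take $(Z,\ell,\theta)=(\lfloor n/50\rfloor,1/2,1/2)$. Since $b=1$, we have $\inf_iL_i2^{-i}\le2$. Also $2^Z\ge\frac12\varepsilon^{-1/50}\ge\kappa$.

**Part 4.** Part 2 gives $(\varepsilon/L_r)^{1/r}\le\varepsilon^{1/r}D_r(1)/r$. For $r\ge n$ this is at most $D_n(1)/n$ by Part 1. For $r<n$ the same bound follows from $\varepsilon^{1/r}/r\le1/(e\ln(1/\varepsilon))\le1/n$. Hence $h\le D_n(1)/n$.

The lower bound on $D_{n+q}(1)$ follows from $h\le1$. For the upper bound, let $\mu:=\min\{1,\lambda_{n+1}\}$. If $\mu>0$, then $L_{n+1}\le\kappa\mu^{-(n+1)}$, so $h\ge\mu(\varepsilon/\kappa)^{1/(n+1)}\ge\mu/4$. In all cases, therefore, $\min\{1,\lambda_{n+i}\}\le4\min\{h,\lambda_i\}$. Sum over $1\le i\le q$. ∎

## Appendix B. Proofs in Section 3

### B.1 Proof of Lemma 3.2

We use Bernstein's inequality: a $P$-periodic trigonometric polynomial $v$ of degree at most $M$ satisfies $\|v'\|\le(2\pi M/P)\|v\|$ in both $L^\infty$ and $L^1$. On $\mathcal T$, the factor is $12\pi K/\omega\le K/D$.

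**The kernel.** Let
$$d(x):=\frac{\sin((2m+1)\pi x/P)}{(2m+1)\sin(\pi x/P)},\qquad \varphi_0:=\frac{d^{2K}}{\int_{\mathbb T}d^{2K}},\qquad \varphi:=\varphi_0*\mu_1*\dots*\mu_K.$$
Here $\mu_i$ is the uniform probability measure on $[-\ell_i,\ell_i]$, or the point mass at $0$ if $\ell_i=0$. The polynomial $d$ has degree $m$, so $\varphi$ has degree at most $2Km$.

Since $d(0)=\|d\|_\infty=1$, Bernstein's inequality gives $d\ge1/2$ for $|x|\le\omega/(4\pi)$. Hence $\int_{\mathbb T}d^{2K}\ge4^{-K}\omega/(2\pi)$. For $|x|\le P/2$ we have $|d(x)|\le\omega/(4|x|)$. The integral of $d^{2K}$ over $32\omega<|x|\le P/2$ is therefore at most $64\omega\,2^{-14K}$. The measures $\mu_i$ move mass by at most $D\le\omega$ in total, so
$$\int_{\operatorname{dist}(x,0)\ge33\omega}\varphi\le128\pi\,2^{-12K}\le2^{-11K}.\tag{1}$$

**Regularity.** For $i\le p$, the derivative of $\mu_i$ has total variation at most $1/\ell_i$. For $i>K$, we have $\ell_i\le D/K$. Put one derivative on each of $\mu_1,\dots,\mu_{\min\{r,K\}}$, and put any remaining derivatives on $\varphi_0$. This gives $\Pi_r\|\varphi^{(r)}\|_1\le1$.

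For $r\le K$, the AM–GM inequality gives
$$\Pi_r(K/D)^r\le(K/r)^r\le e^{K/e}\le2^K.$$
For $r>K$, each further factor $\ell_iK/D$ is at most $1$. Bernstein's inequality now gives the bound on $v^{(r)}$.

**Few exposed cells.** Work in the trigonometric polynomials of degree at most $m$, with the norm $\|\cdot\|_2$. The function $e_x:=\sqrt{2m+1}\,d(\cdot-x)$ is a unit vector, and $\langle v,e_x\rangle=v(x)/\sqrt{2m+1}$. Let $(v_i)$ be an orthonormal basis of $V:=\operatorname{span}\{e_x:x\in X\}$, and define
$$\Lambda(x):=\|\operatorname{Proj}_Ve_x\|_2^2=\frac1{2m+1}\sum_iv_i(x)^2.$$
This polynomial has degree at most $2m$, takes values in $[0,1]$, and equals $1$ on $X$. It is nondecreasing in $X$, and $\int_{\mathbb T}\Lambda\le|X|\omega/2$.

Call a cell *marked* if $\Lambda>\eta:=2^{-12}$ somewhere in it. Since $\Lambda$ is $(4\pi/\omega)$-Lipschitz, its integral over a marked cell is at least $\eta^2\omega/(16\pi)$. So at most $8\pi\eta^{-2}|X|$ cells are marked.

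Call a cell *exposed* if its index is within $33$, modulo $m$, of the index of a marked cell. This rule is monotone in $X$, and it exposes at most $67\cdot8\pi\cdot2^{24}|X|\le C_0|X|$ cells.

**Erasure.** Define
$$A:=\sum_{i=K}^{2K}\binom{2K}i\Lambda^i(1-\Lambda)^{2K-i}.$$
Then $0\le A\le1$, and $A$ has degree at most $4Km$. Outside the marked cells, $A\le(4\eta)^K=2^{-10K}$. The polynomial $1-A$ is divisible by $(1-\Lambda)^{K+1}$, so its derivatives of orders $0,\dots,K$ vanish on $X$.

Let $u_0:=A\cdot(w*\varphi)\in\mathcal T$. We have $|w*\varphi|\le1$ everywhere, and (1) gives $|w*\varphi|\le2^{-11K}$ on the marked cells. Thus $\|u_0\|_\infty\le2^{-10K}$.

At least half of the cells are unmarked, so $1-A$ has mean at least $1/4$. Hence $u:=u_0-\gamma(1-A)$ has mean zero for some $|\gamma|\le4\cdot2^{-10K}$, and $\|u\|_\infty\le2^{-8K}$. Finally,
$$w*\varphi-u=(1-A)(w*\varphi+\gamma),$$
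and the derivatives of this product of orders $0,\dots,K$ vanish on $X$. ∎

### B.2 Proof of Lemma 3.3

Here $D\ge1$, $P\le2^K$ and $2^{-K}\le\varepsilon$. Also $\dim\mathcal T=12Km+1\le KP\le4^K$.

**Regularity and initial gap.** We have $\mathbb E\|\xi\|_2^2\le4^K\sigma^2=R^2/100$, so $\xi$ is typical with probability at least $0.99$. For typical $\xi$, the Cauchy–Schwarz inequality and Lemma 3.2(1) give
$$\|\xi\|_\infty\le2^KR\le\tfrac14,\qquad \|\xi'\|_\infty\le4^KR\le2^{-K-1}.$$
The oscillation of $f_j$ is at most that of $s_j$, which is at most $1/2$. So $f_j+\xi$ has gap at most $1$. For $1\le r\le p$, Lemmas 3.2(1) and 2.1(2) give
$$\|(f_j+\xi)^{(r+1)}\|_\infty\le\tfrac12\|\varphi^{(r)}\|_1+\frac{2^K\|\xi'\|_\infty}{\Pi_r}\le\frac1{\Pi_r}\le L_r.$$

**Localization.** Lemma 3.2(3) with $w=w_j$ gives $|w_j*\varphi|\le2^{-8K}\le\varepsilon$ on $X$. Hence $(f_j+\xi)'\le-3\varepsilon$ on $X$.

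**Indistinguishability.** A nonzero element of $\mathcal T$ has fewer than $\dim\mathcal T$ zeros on $\mathbb T$, counted with multiplicity. Since $(q+1)|X|\le\dim\mathcal T$, Hermite interpolation shows that the linear map from $v\in\mathcal T$ to its replies on $X$ is onto.

For fixed query points, the replies of $f+\xi$ therefore form a nondegenerate Gaussian vector, with density
$$\mathcal L_Y(f)=c(X)\exp\big(-\rho_Y(f)^2/(2\sigma^2)\big),\tag{2}$$
where $c(X)$ does not depend on $f$. Formula (2) also holds for adaptive queries. Each query point is a function of the earlier replies, so the conditional density of the next reply is the same as if the points had been fixed. The product of these conditional densities is (2).

In both cases of the lemma, some $v\in\mathcal T$ with $\|v\|_\infty\le2^{-7K}$ has the same replies on $X$ as $f_j-f_i$:

- In case (a), $(f_j-f_0)'=\frac12w_j*\varphi$. Apply Lemma 3.2(3) to $w_j/2$, and let $v(x):=\int_0^xu$. This lies in $\mathcal T$ because $u$ has mean zero, and $\|v\|_\infty\le P2^{-8K}$.
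- In case (b), $s_j-s_i$ is bounded by $1/2$ and vanishes outside the cells with indices between $i$ and $j$. Apply Lemma 3.2(3) to it, and let $v:=u$.

It follows that $|\rho_Y(f_j)-\rho_Y(f_i)|\le2^{-7K}\le R$. By (2),
$$\Big|\ln\frac{\mathcal L_Y(f_j)}{\mathcal L_Y(f_i)}\Big|\le\frac{3R\,2^{-7K}}{2\sigma^2}=15\cdot2^{-K}<0.004.\qquad∎$$

## Appendix C. Proofs in Section 5

### C.1 Proof of Lemma 5.2

Replacing $Z$ by $\min\{Z,p\}$ changes neither $D:=D_Z(\ell)$ nor $s:=\Phi_Z(\ell)$, so assume $Z\le p$. Rolle's theorem gives points $x_0\le x_1\le\dots\le x_{Z-1}$ in $J$ with $v^{(k)}(x_k)=0$.

Fix $x\in J$. Let $\gamma$ move at unit speed from $x_{Z-1}$ to $x_0$, and then to $x$. Its duration is at most $2|J|\le D/8$. It passes through $x_k$ at a time $t_k$, where $0=t_{Z-1}\le\dots\le t_0$. Set
$$a_k(t):=|v^{(k)}(\gamma(t))|\,\mathbf 1_{\{t\ge t_k\}}\quad(0\le k<Z),\qquad a_Z:=L_Z.$$
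These functions are Lipschitz. For $k<Z$, we have $a_k(0)=0$ and $a_k'\le a_{k+1}$ almost everywhere. Also $a_k\le L_k$ for $k\ge1$.

Put $\alpha_k:=2^{-k}\Pi_ka_k/s$, with $\Pi_0=1$. Then $\alpha_k'\le2\alpha_{k+1}/\ell_{k+1}$. Let $r$ be the largest index at most $Z$ with $\lambda_r\ge\ell$. By Lemma 2.1(2) and its proof, $L_k\Pi_k=s$ for $r\le k\le Z$. Hence $\alpha_k\le2^{-k}$ for these $k$.

The continuous function $B:=\max_k\alpha_k$ starts at $2^{-Z}$. Let $\tau_i$ be the first time at which $B=2^{-i}$. Suppose that $\tau_{i-1}$ exists, where $1\le i\le Z$, and choose $k$ with $\alpha_k(\tau_{i-1})=2^{-(i-1)}$. Then $k<\max\{i,r\}$, which implies $\ell_{k+1}\ge\ell_i$. On $[\tau_i,\tau_{i-1}]$, the function $\alpha_k$ gains at least $2^{-i}$, at a rate of at most $2^{2-i}/\ell_i$. Hence $\tau_{i-1}-\tau_i\ge\ell_i/4$.

Let $j:=\lfloor D/(2\ell)\rfloor$. If $\tau_j$ exists, then
$$\tau_j\ge\frac14\sum_{i=j+1}^Z\ell_i\ge\frac{D-j\ell}4\ge\frac D8.$$
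So $B\le2^{-j}$ along the whole path, and $|v(x)|\le2^{-j}s$. Finally, $2^j\ge j+1\ge\max\{1,D/(2\ell)\}$. ∎

### C.2 Proof of Lemma 5.3

Let $Z:=\lfloor n/50\rfloor$, and suppose that the closed set $\{x\in J:|f'(x)|\le\sqrt\varepsilon\}$ has measure at least $|J|/2$. A greedy choice from the left gives $Z$ points of this set, with consecutive gaps at least $\delta:=|J|/(2Z)$.

Let $Q$ be the polynomial of degree less than $Z$ that interpolates $f'$ at these points. For $0\le k\le Z$, Lagrange's formula gives
$$\|Q^{(k)}\|_{\infty,J}\le\sqrt\varepsilon\sum_{i=1}^Z\frac{k!\binom{Z-1}k|J|^{Z-1-k}}{\delta^{Z-1}(i-1)!\,(Z-i)!}\le\sqrt\varepsilon\,(8e)^Z\frac{k!}{|J|^k}.$$

We have $|J|\ge D_Z(1)/64$. Lemma 2.1(2) therefore gives $k!/|J|^k\le64^ZL_k$ for $1\le k\le\min\{Z,p\}$. Since $(512e)^Z\le2^{11Z}\le\varepsilon^{-1/4}$, we obtain
$$\|Q\|_{\infty,J}\le\varepsilon^{1/4}\le\frac1W,\qquad \|Q^{(k)}\|_{\infty,J}\le L_k\quad(1\le k\le\min\{Z,p\}).$$

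Lemma 5.2 now applies to $v:=(f'-Q)/2$ with $\ell=1/4$. Together with $\Phi_Z(1/4)\le1$, it gives $\|v\|_{\infty,J}\le1/(2W)$. Hence $\|f'\|_{\infty,J}\le2/W$, contrary to the hypothesis. ∎
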